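# A short proof of proximal identification of the implicit bias effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Altman and Syrgkanis measure clinician implicit bias as a controlled direct effect in the presence of an unobserved mediator. Their main theorem identifies this effect through a Neyman orthogonal moment equation, even when the nuisance coefficients are not identified. We prove that theorem at full strength from one covariance formula. The proof uses no bridge function, non-parametric instrumental variable problem or pseudoinverse, and it computes no derivatives. The same calculation gives asymptotic normality without a general debiased machine learning theorem. We also obtain the rates of their regularized estimator directly from its normal equation.

*Keywords:* proximal causal inference, hidden mediator, controlled direct effect, Neyman orthogonality

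## 1. Introduction

A patient's sociodemographic attribute can affect a diagnosis through the patient's health or through the clinician's judgement. An audit for bias must separate these two routes, although true health is never recorded. Liu, Altman and Syrgkanis [1] do so using two sets of health proxies. Their main theorem (Theorem 2 of [1]) shows that, in a partially linear model, the direct effect is the unique root of an observable, Neyman orthogonal moment equation.

That statement concerns only covariances, but its proof passes through non-parametric identification. It constructs a bridge function, derives a conditional moment restriction, removes the confounders from that restriction, and compares the solutions of the resulting linear system. Orthogonality is then checked one nuisance at a time.

In this work, we compute the relevant covariance matrix directly and read both conclusions from it. The complete argument is in Appendix A.1 and uses no result of [1]. We then shorten the proofs of the estimation guarantees that accompany the theorem.

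*Scope:* The model, estimator and theorems are those of [1]. Our contribution is to the proofs, and we make no empirical claims.

## 2. Method

### 2.1. Background

#### 2.1.1. Overview

Let $D\in\{0,1\}$ be the attribute, $Y$ the diagnosis and $W$ the observed confounders. The health state $M$ is hidden, and the vectors $X$ and $Z$ are its proxies. The structural causal model of [1] satisfies:

- **(i)** $Y(d,m)\perp (D,M(d))\mid W$, together with consistency of the potential outcomes;
- **(ii)** $X\perp D\mid (M,W)$;
- **(iii)** $Z\perp (Y,X)\mid (D,M,W)$.

The target is the controlled direct effect
$$
\theta=\int \mathbb E[Y(1,m)-Y(0,m)\mid W=w]\,dP_{M,W}(m,w). \tag{1}
$$
As in [1], identities for conditional means given $(D=d,M,W)$ are understood to hold for both values of $d$. This is automatic under overlap, $0<\Pr(D=1\mid M,W)<1$.

We take $Y,X,Z,M$ to be square-integrable. We write $\tilde T=T-\mathbb E[T\mid W]$ for residuals, $(\cdot\,;\cdot)$ for stacked vectors, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the $L^2$ norm. Residuals are orthogonal to all square-integrable functions of $W$.

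#### 2.1.2. Related works

Outcome bridge functions come from Miao et al. [2], and Ghassami et al. [3] extended proximal methods to hidden mediators. The treatment of unidentified nuisances in [1] builds on Chen [4] and Bennett et al. [5]. The latter handle partially linear proximal models within a general Hilbert space theory, again starting from a bridge function. Direct linear arguments exist under other assumptions. Deaner [6] imposes rank conditions on both sets of proxies and adjusts linearly for $W$, and [7, Theorem 12.5.1] treats scalar linear structural equations.

Our key step is that a variable uncorrelated with a sufficiently rich proxy is uncorrelated with the hidden variable. This idea is not new. The closest precedent is Tien [8, Section 5.2], who uses it for hidden confounders in a linear instrumental variable model, with an instrument built from a rank factorization and two projections. It is the linear analogue of identification by a treatment bridge [9]. It also appears in Appendix D.6 of [1], where it serves only to decide whether the dual equation below is solvable. Using it for identification itself lets us drop the bridge function.

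The product form of our remainder is an instance of the mixed bias property [10, 11]. Residualization follows Robinson [12], and the cross-fitting argument follows [13]. Ridge estimation of minimum norm bridge coefficients was studied in [14]. Our proof of its rate adapts the classical source-condition argument for Tikhonov regularization [15].

### 2.2. Our method

The partially linear model of [1] is
$$
\begin{aligned}
\mathbb E[Y\mid D,M,X,W]&=cD+b^\top M+g^\top X+f_Y(W),\\
\mathbb E[X\mid M,W]&=FM+f_X(W),
\end{aligned} \tag{2}
$$
where $F$ has full column rank and $f_Y,f_X$ are arbitrary. Square-integrability of $M$ is no restriction here. If $LF=I$, then $M+Lf_X(W)=L\,\mathbb E[X\mid M,W]$ is square-integrable, and substituting it for $M$ changes only $f_X$ and $f_Y$.

We collect the covariances in one matrix:
$$
A=(\tilde Y;\tilde D;\tilde X),\qquad B=(\tilde D;\tilde Z),\qquad C=\mathbb E[AB^\top].
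$$
For a candidate effect $t$ and nuisance vectors $h,\gamma$, put $r=(1;-t;-h)$ and $v=(1;-\gamma)$. The *primal equation* of [1] is $r^\top C=0$. The *dual equation* is $\mathbb E[\tilde XB^\top]v=0$. The identifying moment is
$$
\Psi(t,h,\gamma)=\mathbb E\big[(\tilde Y-\tilde X^\top h-\tilde Dt)(\tilde D-\gamma^\top\tilde Z)\big]=r^\top Cv.
$$
A moment is *Neyman orthogonal* at a point if its derivative there vanishes in every nuisance direction.

**Theorem 1 (Identification and orthogonality; Theorem 2 of [1]).** *Assume (i)–(iii) and (2). Suppose that $\gamma_*$ solves the dual equation and that*
$$
J:=\mathbb E[\tilde D(\tilde D-\gamma_*^\top\tilde Z)]\neq0.
$$
*Then the primal equation is solvable. Every solution $(t_*,h_*)$, including the one of minimum norm, has the following properties.*

*(a) We have $t_*=\theta$, and $\theta$ is the unique root of $t\mapsto\Psi(t,h_*,\gamma_*)$.*

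*(b) At $(\theta,h_*,\gamma_*)$, the moment is Neyman orthogonal with respect to $h$, $\gamma$ and the regressions of $Y,D,X,Z$ on $W$.*

In [1], $J$ is written with $Z$ in place of $\tilde Z$, which gives the same number. The proof is in Appendix A.1.

For estimation, take $n$ independent observations and split them into a fixed number of folds. Residualize each fold using regressions on $W$ fitted to the other folds. This gives $\hat A=A-\nu_A(W)$ and $\hat B=B-\nu_B(W)$, where $\nu_A,\nu_B$ are the regression errors for that fold. Let $\mathbb E_n$ denote the sample mean, and set $\hat C=\mathbb E_n[\hat A\hat B^\top]$. Given estimates $\hat h,\hat\gamma$, put $\hat v=(1;-\hat\gamma)$ and
$$
\hat J=(0;1;0)^\top\hat C\hat v,\qquad
\hat\theta=\frac{(1;0;-\hat h)^\top\hat C\hat v}{\hat J},\qquad
\hat\sigma^2=\frac{\mathbb E_n\big[\big((1;-\hat\theta;-\hat h)^\top\hat A\hat B^\top\hat v\big)^2\big]}{\hat J^2}.
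$$

**Theorem 2 (Asymptotic normality; Appendix D.8 of [1]).** *In the setting of Theorem 1, let $Y,X,Z$ be bounded. Suppose that, in every fold,*
$$
\|\nu_A\|+\|\nu_B\|=o_p(1),\qquad \|\nu_A\|\,\|\nu_B\|=o_p(n^{-1/2}), \tag{3}
$$
*and that*
$$
\hat h\to_p h_*,\qquad \hat\gamma\to_p\gamma_*,\qquad
(\hat h-h_*)^\top\mathbb E[\tilde X\tilde Z^\top](\hat\gamma-\gamma_*)=o_p(n^{-1/2}). \tag{4}
$$
*Let $\phi=(\tilde Y-\tilde X^\top h_*-\tilde D\theta)(\tilde D-\gamma_*^\top\tilde Z)/J$ and $\sigma^2=\mathbb E[\phi^2]$. Then*
$$
\sqrt n(\hat\theta-\theta)=\sqrt n\,\mathbb E_n[\phi]+o_p(1)\to_d N(0,\sigma^2),\qquad \hat\sigma^2\to_p\sigma^2.
$$
*In particular, if $\sigma>0$, the usual normal confidence intervals have asymptotically exact coverage.*

The product condition in (3) is equivalent to the six product conditions listed in [1]. The proof is in Appendix A.2.

The regularized adversarial estimator used in [1] for $h_*$ and $\gamma_*$ is, in closed form, a weighted ridge regression.

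**Theorem 3 (Rates and asymptotic linearity; Appendix D.10 of [1]).** *Let $\beta_*$ be the minimum norm solution of a solvable linear system $S\beta=y$. Suppose that $\hat S-S$ and $\hat y-y$ are $O_p(n^{-1/2})$. Let $\hat K$ be symmetric positive semidefinite and converge in probability to a positive definite $K$. For $\lambda\to0$ with $n\lambda\to\infty$, define*
$$
\hat\beta=\arg\min_\beta\ (\hat S\beta-\hat y)^\top\hat K(\hat S\beta-\hat y)+\lambda|\beta|^2.
$$
*Then*
$$
|S(\hat\beta-\beta_*)|^2+\lambda|\hat\beta-\beta_*|^2=O_p(n^{-1}+\lambda^2). \tag{5}
$$
*If also $\lambda=o(n^{-1/2})$, then*
$$
S(\hat\beta-\beta_*)=S(S^\top KS)^+S^\top K(\hat y-\hat S\beta_*)+o_p(n^{-1/2}). \tag{6}
$$

In [1], $K^{-1}$ is the second-moment matrix of the instruments. The matrix in (6) is written there as $K^{-1/2}PK^{1/2}$, where $P$ is the orthogonal projector onto the range of $K^{1/2}S$. Appendix A.3 proves Theorem 3 and deduces (4).

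## 3. Results

The table compares the two sets of proofs. Its first three rows concern the main theorem.

| Claim | Argument in [1] | Argument here |
|---|---|---|
| $\theta=c$ | g-formula, non-parametric identification, and a bridge built by solving for $M$ (D.2–D.4) | Average $X$ out of (2) and apply (i) |
| The root is $\theta$ | Conditional moment restriction, its residualization, and comparison of primal solutions (D.3, D.5, D.7) | The covariance formula (8) |
| Orthogonality | Separate derivatives for six nuisances (D.8) | The product identity (10) |
| Normality | A debiased machine learning theorem, Hessian bounds and a Donsker argument (D.8) | Replace $C$ by $\hat C$ in $r^\top Cv$ |
| Ridge rates | Strong convexity, an oracle inequality and a spectral bias bound (D.10) | Multiply the normal equation by the error |

## 4. Discussion

### 4.1. Limitations

Our proofs rely on partial linearity and fixed dimensions, as the three theorems do. We claim no simplification of the auxiliary non-parametric statement, Theorem 1 of [1]. Our argument does not use it, and Appendix A.4 records its standard proof only for completeness.

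The convention on both values of $d$ cannot be dropped from either proof. Let $D$ be a fair coin, let $M=2D+U$ with $U$ independent and uniform on $(0,1)$, and let $X,Z$ equal $M$ plus independent centered noises. The models $Y(d,m)=d$ and $Y(d,m)=\mathbf 1\{m>3/2\}$ both give $Y=D$ almost surely and $J=1/52$. Their direct effects are $1$ and $0$.

### 4.2. Interpreting the proof

The dual equation is a balancing condition. It makes the instrument $\tilde D-\gamma_*^\top\tilde Z$ uncorrelated with the recorded measurements $X$, and the rank of $F$ transfers this balance to the hidden health state. Any covariance that the instrument retains with the diagnosis must come from the direct effect. Thus $h_*$ plays no part in identification. Its purpose is to make the moment insensitive to errors in $\gamma_*$.

## Appendix A. Proofs of the theorems

### A.1. Proof of Theorem 1

#### A.1.1. Intuition

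Both $X$ and $Y-\theta D$ covary with $B$ only through $M$. Surjectivity of $F^\top$ then solves the primal equation, and injectivity of $F$ makes the dual instrument valid.

#### A.1.2. Proof

*The covariances.* Put $a=b+F^\top g$ and $f=f_Y+g^\top f_X$. By (ii), (iii) and (2),
$$
\begin{aligned}
\mathbb E[X\mid D,Z,M,W]&=\mathbb E[X\mid D,M,W]=FM+f_X(W),\\
\mathbb E[Y\mid D,Z,M,W]&=\mathbb E[Y\mid D,M,W]=cD+a^\top M+f(W).
\end{aligned} \tag{7}
$$
By (i),
$$
\mathbb E[Y(d,m)\mid W]=\mathbb E[Y\mid D=d,M=m,W]=cd+a^\top m+f(W),
$$
so $\theta=c$. The vector $B$ is a function of $(D,Z,W)$ and is orthogonal to functions of $W$. Multiply (7) by $B^\top$ and take expectations. With $G=\mathbb E[MB^\top]$, this gives
$$
\mathbb E[\tilde XB^\top]=FG,\qquad
r^\top C=(a-F^\top h)^\top G+(\theta-t)\,\mathbb E[\tilde DB^\top]. \tag{8}
$$

*Identification.* Since $F^\top$ is onto, we can solve the primal equation by taking $t=\theta$ and $F^\top h=a$. Write $v_*=(1;-\gamma_*)$. The dual equation reads $FGv_*=0$, so $Gv_*=0$ because $F$ is injective. Hence (8) gives
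$$
\Psi(t,h,\gamma_*)=r^\top Cv_*=(\theta-t)J\qquad\text{for all }t,h. \tag{9}
$$
As $J\ne0$, the only root is $t=\theta$. For a primal solution $r_*=(1;-t_*;-h_*)$ we have $r_*^\top C=0$, so (9) forces $t_*=\theta$. This proves (a).

*Orthogonality.* At $t=\theta$ we have both $r^\top Cv_*=0$ and $r_*^\top C=0$. Therefore $r^\top Cv=(r-r_*)^\top C(v-v_*)$. Square-integrable regression errors $\nu_A(W),\nu_B(W)$ change $C$ into
$$
\mathbb E[(A-\nu_A)(B-\nu_B)^\top]=C+\mathbb E[\nu_A\nu_B^\top].
$$
With all nuisances perturbed at once, the moment at $t=\theta$ is thus exactly
$$
(h-h_*)^\top\mathbb E[\tilde X\tilde Z^\top](\gamma-\gamma_*)+r^\top\mathbb E[\nu_A\nu_B^\top]\,v. \tag{10}
$$
If the perturbations are scaled by $\tau$, this is $O(\tau^2)$. This proves (b). ∎

### A.2. Proof of Theorem 2

#### A.2.1. Intuition

The vectors $\hat h$ and $\hat\gamma$ multiply $\hat C$ from outside. It is enough to control this one matrix, however those vectors depend on the sample.

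#### A.2.2. Proof

Write
$$
\Delta=\hat A\hat B^\top-AB^\top=-(A\nu_B^\top+\nu_AB^\top)+\nu_A\nu_B^\top.
$$
Fix a fold and condition on the others. The bracketed term is independent across observations and has mean zero. Its second moment is $o_p(1)$ by (3), since $A$ and $B$ are bounded. Chebyshev's and Markov's inequalities, summed over the folds, show that its sample mean is $o_p(n^{-1/2})$ and its sample mean square is $o_p(1)$.

For the last term, let $\xi=|\nu_A||\nu_B|$. Cauchy–Schwarz, Markov's inequality and (3) give $\mathbb E_n[\xi]=o_p(n^{-1/2})$. Since $\xi\ge0$, also $\mathbb E_n[\xi^2]\le n(\mathbb E_n[\xi])^2=o_p(1)$. Thus
$$
\hat C=\mathbb E_n[AB^\top]+o_p(n^{-1/2}),\qquad \mathbb E_n|\Delta|^2=o_p(1). \tag{11}
$$
In particular, $\hat C-C=O_p(n^{-1/2})$ and $\hat J\to_pJ$.

Put $\hat r=(1;-\theta;-\hat h)$. By the definition of $\hat\theta$,
$$
\hat J(\hat\theta-\theta)=\hat r^\top\hat C\hat v=\hat r^\top(\hat C-C)\hat v+\hat r^\top C\hat v.
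$$
The last term is (10) with no regression errors, so it is $o_p(n^{-1/2})$ by (4). By consistency and (11), the other term equals
$$
r_*^\top(\hat C-C)v_*+o_p(n^{-1/2})=J\,\mathbb E_n[\phi]+o_p(n^{-1/2}).
$$
Since $\phi$ is bounded and centered, the central limit theorem gives the stated limit.

Finally, (11) and consistency show that $(1;-\hat\theta;-\hat h)^\top(AB^\top+\Delta)\hat v/\hat J$ differs from $\phi=r_*^\top AB^\top v_*/J$ by $o_p(1)$ in empirical $L^2$ norm. Hence $\hat\sigma^2=\mathbb E_n[\phi^2]+o_p(1)\to_p\sigma^2$. ∎

### A.3. Proof of Theorem 3

#### A.3.1. Intuition

A minimum norm solution lies in the row space of $S$. The penalty therefore acts like an extra error of order $\lambda$ in $y$, and a single inequality controls bias and noise together.

#### A.3.2. Proof

By minimality, $\beta_*=S^\top w$ for some fixed $w$. Put $e=\hat\beta-\beta_*$ and $\varepsilon=\hat y-\hat S\beta_*=O_p(n^{-1/2})$. The normal equation $\hat S^\top\hat K(\hat Se-\varepsilon)+\lambda\hat\beta=0$ rearranges to
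$$
\hat S^\top\hat K\hat Se+\lambda e=\hat S^\top(\hat K\varepsilon-\lambda w)+\lambda(\hat S-S)^\top w.
$$
Let $N^2=|\hat Se|^2+\lambda|e|^2$. Fix $\kappa\in(0,1)$ below the smallest eigenvalue of $K$. Multiplying by $e^\top$ and applying Cauchy–Schwarz gives, with probability tending to one,
$$
\kappa N^2\le N\Big(|\hat K\varepsilon-\lambda w|+\sqrt\lambda\,|(\hat S-S)^\top w|\Big).
$$
Thus $N=O_p(n^{-1/2}+\lambda)$. Since $n\lambda\to\infty$,
$$
|Se|\le N+|\hat S-S|\,N/\sqrt\lambda=N(1+o_p(1)),
$$
which proves (5).

Now let $\lambda=o(n^{-1/2})$. Then $e=o_p(1)$, $\hat Se-\varepsilon=O_p(n^{-1/2})$ and $\lambda\hat\beta=o_p(n^{-1/2})$. Replacing $\hat S,\hat K$ by $S,K$ in the normal equation therefore gives
$$
S^\top K(Se-\varepsilon)=o_p(n^{-1/2}).
$$
Multiply by $S(S^\top KS)^+$. The matrices $S$ and $S^\top KS$ have the same kernel, so $S(S^\top KS)^+S^\top KS=S$, and (6) follows. ∎

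#### A.3.3. Application to the nuisance estimates

Assume boundedness and (3), and suppose that $\mathbb E[BB^\top]$ and $\mathbb E[\tilde X\tilde X^\top]$ are invertible. Take the primal and dual solutions in Theorem 1 to be those of minimum norm.

The coefficients of both systems are blocks of $C$. The corresponding blocks of $\hat C$ have error $O_p(n^{-1/2})$ by (11), whose proof did not use (4). The weights $\hat K$ are the pseudoinverses of the sample second-moment matrices of the estimated residuals of $(D;Z)$ and of $X$, and these are consistent by (3).

Theorem 3 therefore applies to both systems, even though the residuals are estimated. It shows that $\hat h$ and $\hat\gamma$ are consistent and that
$$
\sqrt n\,|\hat h-h_*|\,\big|\mathbb E[\tilde X\tilde Z^\top](\hat\gamma-\gamma_*)\big|
=O_p\big((n\lambda)^{-1/2}+(n\lambda^3)^{1/2}\big).
$$
Hence (4) holds whenever $n^{-1}\ll\lambda\ll n^{-1/3}$, which is the range obtained in [1].

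### A.4. The auxiliary statements on bridge functions

Nothing above depends on this subsection. Suppose that $q$ satisfies $\mathbb E[Y-q(D,X,W)\mid D,M,W]=0$. By (iii), we may add $Z$ to the conditioning variables. Averaging over $M$ then gives
$$
\mathbb E[Y-q(D,X,W)\mid D,Z,W]=0.
$$
By (i) and (ii), $\mathbb E[Y(d,m)\mid W]=\mathbb E[q(d,X,W)\mid M=m,W]$. Substituting into (1) gives $\theta=\mathbb E[q(1,X,W)-q(0,X,W)]$. These are the two conclusions of Theorem 1 of [1], obtained by the argument of [1, 2].

Under (2), the vector $h=g+(F^+)^\top b$ solves $F^\top h=a$. By (7),
$$
q(D,X,W)=\theta D+h^\top X+f(W)-h^\top f_X(W)
$$
is then a bridge function, which is Lemma 1 of [1]. ∎
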